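# A Square-Root Law for the Multi-Product Newsvendor Problem with Demand Substitution

Claude

*Autonomous unpublished manuscript*

This paper studies the multi-product newsvendor problem with customer-driven substitution. Demand is given by finitely many scenarios with arbitrary dependence, and the demand of each product varies by a factor of at most $\rho$. Zhang, Xie and Sarin showed that their semidefinite nonanticipativity bound is within a factor $\rho/0.79607$ of the optimal profit. We prove that the correct order is $\sqrt\rho$. First, we give a linear programming upper bound and a deterministic polynomial-time algorithm whose profit is within a factor $2\sqrt\rho$ of that bound. This improves the earlier factor for all $\rho\ge 2.54$. Second, we show that the worst-case ratio of the nonanticipativity dual to the optimal profit is exactly $\min\{\rho,4\sqrt\rho\}$. Third, for every fixed $\rho$, it is NP-hard to achieve any approximation ratio above $\min\{1/\sqrt\rho,\ 3\sqrt3/(8\sqrt\rho)+9/(4\rho)\}$. Unless P = NP, the ratio of our algorithm is therefore within a factor 2 of the best possible for every $\rho$, and within a factor 1.3 for all large $\rho$.

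*Key words:* Newsvendor Problem, Demand Substitution, Duality Gap, Approximation Algorithm, Hardness of Approximation

---

## 1. Introduction

A retailer who carries similar products can profit from a stockout, because some of the unserved customers buy another product. When demand is known, deciding which products to leave out is a maximum directed cut (MAX DICUT) problem. When demand is random, a second effect appears. A product that collects the unmet demand of several others may face a stable total even though each part is volatile. Stocking a few of those other products can then destroy most of its profit.

This paper measures how much this effect costs, both for upper bounds and for algorithms. The measure of variability is a bound $\rho$ on the ratio between the largest and the smallest demand of each product. We assume no independence.

### 1.1. Relevant Literature

The centralized model goes back to Parlar and Goyal (1984) and Netessine and Rudi (2003). The closest work is Zhang et al. (2021). They reduced the deterministic model to MAX DICUT and, for random demand, studied the nonanticipativity dual $v^{LD}$ and its semidefinite relaxation $v_R^{LD}$. Their Theorems 5 and 6 state that the optimal profit $v^*$ satisfies

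$$v^*\le v^{LD}\le v_R^{LD}\le \frac{v^{LD}}{0.79607}\le\frac{\rho}{0.79607}\,v^*. \tag{1}$$

Their comparison with the smallest demand also gives an algorithm. Applying the MAX DICUT algorithm of Brakensiek et al. (2023) to that demand yields the ratio $0.87446/\rho$. Both guarantees lose a factor linear in $\rho$.

Zhang et al. (2021, Corollary 3) also state a ratio of $1/3$ for the double greedy algorithm of Bian et al. (2016). Section 5 shows that this statement needs an additional hypothesis unless P = NP. Feldman et al. (2026) obtain approximation guarantees for a different model, which has sequential customers and maximizes revenue under a capacity constraint.

We borrow several techniques. Our linear program uses the demand intervals of MILP Model 2 in Zhang et al. (2021). Its analysis extends the factor 2 known for the linear relaxation of MAX DICUT (Trevisan 1998). Sampling from a scaled-down solution and then repairing the sample is common in packing problems (e.g., Bansal et al. 2012).

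For the lower bounds, we need acyclic digraphs whose directed cuts contain only about a quarter of the arcs. Such digraphs were found by Alon et al. (2007), and multiscale acyclic digraphs were used for hardness by Guruswami et al. (2008). We combine this idea with the polynomial designs of Nisan and Wigderson (1994) and with Fourier decoding of long codes (Håstad 2001).

### 1.2. Summary of Main Contributions

For finitely many scenarios and demand ratio at most $\rho$, we prove the following.

- (i) A linear program of polynomial size bounds $v^*$ from above, and its solution can be rounded deterministically with a loss of at most $2\sqrt\rho$ (Theorem 1). Here $\rho$ can be replaced by a ratio of tail means, which is never larger and can be finite even when demand may vanish.
- (ii) The bound $v_R^{LD}$ is at most $4\sqrt\rho\,v^*$ (Theorem 2). The worst case of $v^{LD}/v^*$ is exactly $\min\{\rho,4\sqrt\rho\}$, and that of our linear program is exactly $2\sqrt\rho$ (Theorem 3).
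- (iii) Unless P = NP, no polynomial-time algorithm improves on the order $1/\sqrt\rho$. This holds even if substitution is acyclic and the rates out of each product sum to at most one (Theorem 4).

Section 2 states the model, Sections 3–5 present these results in order, and Section 6 concludes. All proofs are in the Supplement.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The indicator of a set $S$ is $1_S$. Inequalities between random variables hold in every scenario.

## 2. Model Formulation

Product $i\in[n]$ has price $p_i$, cost $c_i$ and salvage value $s_i$, with $p_i\ge c_i\ge s_i$. Put $\bar P_i=p_i-c_i$ and $\bar S_i=p_i-s_i$. Each unit of unmet demand for $j$ creates $\alpha_{ji}\ge0$ units of demand for $i$, and $\alpha_{ii}=0$. For orders $\mathbf Q$ and a random variable $X$, define

$$X_i(\mathbf Q)=\tilde D_i+\sum_{j}\alpha_{ji}(\tilde D_j-Q_j)_+,\qquad h_i(q,X)=\bar P_iq-\bar S_i\,\mathbb E(q-X)_+ .$$

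Thus $X_i(\mathbf Q)$ is the effective demand of product $i$. The problem is

$$v^*=\max_{\mathbf Q\ge \mathbf 0}\Big\{\Pi(\mathbf Q):=\sum_i h_i\big(Q_i,X_i(\mathbf Q)\big)\Big\}. \tag{2}$$

The first assumption holds throughout. In statements about running time, the data are rational.

**Assumption 1** *The demand $\tilde{\mathbf D}$ is given by an explicit list of scenarios $\mathbf D^1,\dots,\mathbf D^N\in\mathbb R^n_+$ with positive probabilities.*

**Assumption 2** *There are $\boldsymbol\ell\in\mathbb R_+^n$ and $\rho\ge1$ such that $\ell_i\le \tilde D_i\le\rho\ell_i$ for all $i$.*

Assumption 2 is Assumption 3 of Zhang et al. (2021), with $\rho=(1+\bar\delta)/(1-\underline\delta)$.

Let $\Lambda_i$ be the set of random variables $\zeta$ with $0\le\zeta\le\bar S_i$ and $\mathbb E\zeta=\bar P_i$. Define

$$\phi_i(X)=\min_{\zeta\in\Lambda_i}\mathbb E[\zeta X],\qquad \psi_i(X)=\max_{\zeta\in\Lambda_i}\mathbb E[\zeta X].$$

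For $\bar P_i>0$, these are $\bar P_i$ times the means of the lower and upper tails of $X$ of probability $\bar P_i/\bar S_i$. Parts (i)–(iii) below are standard facts about conditional value-at-risk (cf. Rockafellar and Uryasev 2000). Part (iv) turns upper limits on the orders, which we call *caps*, into orders.

**Lemma 1**

(i) *Both functionals are nondecreasing and positively homogeneous, $\phi_i$ is superadditive, $\psi_i$ is subadditive, and $\phi_i(X-Y)\ge\phi_i(X)-\psi_i(Y)$.*

(ii) *If $X=\sum_tB_t$ and each $B_t$ is a nondecreasing function of $X$, then $\psi_i(X)=\sum_t\psi_i(B_t)$.*

(iii) *We have $\max_q h_i(q,X)=\phi_i(X)$, and some value of $X$ is a maximizer.*

(iv) *Given $\mathbf C\ge\mathbf 0$, one can compute in polynomial time orders $\mathbf Q\ge \mathbf 0$ with $\Pi(\mathbf Q)\ge\sum_i\phi_i(\min\{C_i,X_i(\mathbf C)\})$.*

*Proof:* See the Supplement. □

Our bounds use the quantities

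$$U=\sum_i\phi_i(X_i(\mathbf 0)),\qquad L=2\sum_i\phi_i(\tilde D_i)+\sum_{i,j}\alpha_{ji}\phi_i(\tilde D_j),\qquad H=\sum_{i,j}\alpha_{ji}\psi_i(\tilde D_j).$$

The *tail ratio* is $r=\max\{1,H/L\}$, with $r=1$ if $H=0$ and $r=\infty$ if $L=0<H$. Under Assumption 2 we have $\psi_i(\tilde D_j)\le\bar P_i\rho\ell_j\le\rho\,\phi_i(\tilde D_j)$, so $r\le\rho$.

## 3. Linear Programming Bound and Approximation Algorithm

### 3.1. LP Formulation

Let $M_i$ be one plus the largest value of $X_i(\mathbf 0)$. List the distinct numbers among $0,D_i^1,\dots,D_i^N,M_i$ as $0=\beta_{i0}<\beta_{i1}<\cdots$, and put $\Delta_{it}=\beta_{it}-\beta_{i,t-1}$ for $t\ge1$. We cut the demand into slices $B_{it}$, and let $f_{it}(q)$ be the fraction of slice $t$ covered by an order $q$:

$$B_{it}=\Delta_{it}1_{\{\tilde D_i\ge\beta_{it}\}},\qquad f_{it}(q)=\min\{1,(q-\beta_{i,t-1})_+/\Delta_{it}\}.$$

For every $q\ge0$,

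$$(\tilde D_i-q)_+=\sum_t\big(1-f_{it}(q)\big)B_{it}. \tag{3}$$

The relaxation treats the orders as random. The variable $x_{is}$ represents the probability that $Q_i$ lies in interval $s$, and $z_{jt}$ the expected covered fraction of slice $t$ of product $j$. The variable $y_{isjt}$ represents the uncovered fraction of that slice on the event that $Q_i$ lies in interval $s$. Define

$$
\begin{aligned}
v^{LP}=\max\ &\sum_{i,s}h_i\Big(q_{is},\ x_{is}\tilde D_i+\sum_{j,t}\alpha_{ji}y_{isjt}B_{jt}\Big)\\
\text{s.t. }\ &\sum_sx_{is}\le1,\qquad 0\le w_{is}\le x_{is},\qquad q_{is}=\beta_{i,s-1}x_{is}+\Delta_{is}w_{is},\\
&z_{jt}=w_{jt}+\sum_{s>t}x_{js},\qquad 0\le y_{isjt}\le x_{is},\qquad \sum_sy_{isjt}\le1-z_{jt}.
\end{aligned}\tag{4}
$$

With one auxiliary variable for each positive part in the objective, Model (4) is a linear program of polynomial size.

**Proposition 1** *We have $v^{LP}\ge v^*$ and $v^{LP}\ge U/2$.*

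*Proof:* See the Supplement. □

### 3.2. Rounding Algorithm

We compare two random choices of caps.

The first stocks half of the products. Draw $\boldsymbol\xi$ uniformly from $\{0,1\}^n$, set $C_i=M_i\xi_i$, and define

$$F_1=\sum_i\xi_i\Big[\phi_i(\tilde D_i)+\sum_j\alpha_{ji}(1-\xi_j)\phi_i(\tilde D_j)\Big].$$

The second follows an optimal solution of (4), scaled by $\theta\in[0,1]$. Independently for each $i$, choose state $\sigma_i=s$ and cap $C_i=q_{is}/x_{is}$ with probability $\theta x_{is}$. With the remaining probability, set $\sigma_i=0$ and $C_i=0$. Writing $v_{is}$ for the $(i,s)$ term of the objective, define

$$F_2=\sum_{i:\sigma_i\ne0}\frac1{x_{i\sigma_i}}\Big[v_{i\sigma_i}-\sum_{j,t}\alpha_{ji}\,y_{i\sigma_ijt}\,f_{jt}(C_j)\,\psi_i(B_{jt})\Big].$$

**Algorithm 1**

1. Solve (4). Set $\theta=1$ if $2v^{LP}\ge H$, and $\theta=2v^{LP}/H$ otherwise.
2. For each of $F_1$ and $F_2$, fix the random choices one product at a time, always maximizing the conditional expectation.
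3. Apply Lemma 1(iv) to the two resulting cap vectors, and output the more profitable orders $\hat{\mathbf Q}$.

The first choice earns at least $L/4$, and the second at least $\theta v^{LP}-\theta^2H/4$. The square root in our main theorem comes from the geometric mean of these two amounts.

**Theorem 1** *Algorithm 1 is deterministic and runs in polynomial time. If $r<\infty$, then*

$$\Pi(\hat{\mathbf Q})\le v^*\le v^{LP}\le2\sqrt r\;\Pi(\hat{\mathbf Q}).$$

*In particular, under Assumption 2, $v^{LP}\le2\sqrt\rho\,v^*$ and $\Pi(\hat{\mathbf Q})\ge v^*/(2\sqrt\rho)$.*

*Proof:* See the Supplement. □

The factor $2\sqrt\rho$ is smaller than $\rho/0.79607$ for $\rho\ge2.54$, and the ratio $1/(2\sqrt\rho)$ exceeds $0.87446/\rho$ for $\rho\ge3.06$. Below these thresholds, the earlier guarantees can be used alongside ours.

**Remark 1** The tail ratio can be far smaller than $\rho$. Zhang et al. (2021, Section 6.1) sample demands uniformly from $[5,100]$, with $35\le\bar P_i\le55$, $\bar P_i/\bar S_i\ge5/9$ and $\sum_{i,j}\alpha_{ji}=0.8n$. Here $\rho=20$, and (1) gives a factor above 25. For the uniform law, the lower tail means exceed $31.3$ and the upper tail means are below $73.7$. For any sample with the same property,

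$$H-L\le(73.7-31.3)\cdot44n-2\cdot31.3\cdot35n<0.$$

Hence $r=1$, and Theorem 1 gives the factor 2.

## 4. Lagrangian Relaxation: The Exact Worst Case

We write the multipliers of Zhang et al. (2021) as scenario-dependent margins $\zeta_i$ with $\zeta_i\le\bar S_i$ and $\mathbb E\zeta_i=\bar P_i$. These margins may be negative. Their two bounds are

$$v^{LD}=\inf_{\boldsymbol\zeta}\ \mathbb E\max_{\mathbf Q\ge\mathbf 0}\sum_i\Big[\zeta_iQ_i-\bar S_i\big(Q_i-X_i(\mathbf Q)\big)_+\Big], \tag{5}$$

$$v_R^{LD}=\inf_{\boldsymbol\zeta}\ \mathbb E\max_{\mathbf Y}\sum_i\zeta_i\Big[\Theta_{i,n+1}\tilde D_i+\sum_{j\in[n]}\Theta_{ij}\alpha_{ji}\tilde D_j\Big]. \tag{6}$$

In (6), $\mathbf Y$ ranges over the positive semidefinite matrices of order $n+1$ with unit diagonal, and $\Theta_{ij}=\frac14(1-Y_{i,n+1}+Y_{j,n+1}-Y_{ij})$.

Choosing margins that charge each product in its worst scenarios gives the following bound.

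**Theorem 2** *If $r<\infty$, then $v_R^{LD}\le U\le4\sqrt r\,v^*$. Under Assumption 2,*

$$v^{LD}\le\min\{\rho,4\sqrt\rho\}\,v^*,\qquad v_R^{LD}\le\min\{\rho/0.79607,\ 4\sqrt\rho\}\,v^*.$$

*Proof:* See the Supplement. □

The next theorem shows that the constants 2 and 4 are exact.

**Theorem 3** *Fix $\rho\ge1$, and take suprema over all instances that satisfy Assumptions 1 and 2 and have $v^*>0$. Then*

$$\sup\frac{v^{LD}}{v^*}=\min\{\rho,4\sqrt\rho\},\qquad \sup\frac{v^{LP}}{v^*}=2\sqrt\rho .$$

*If $\rho\ge16$, then also $\sup v_R^{LD}/v^*=4\sqrt\rho$.*

*Proof:* See the Supplement. □

Thus the inequality $v^{LD}\le\rho v^*$ in (1) is sharp precisely when $\rho\le16$. For $\rho>4$, Model (4) has a better worst case than even the exact dual (5).

## 5. Complexity of Approximation

The loss of order $\sqrt\rho$ applies to all polynomial-time algorithms unless P = NP.

**Theorem 4** *Fix $\rho>1$ and $\varepsilon>0$. Under Assumptions 1 and 2, it is NP-hard to approximate Model (2) with ratio*

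$$\min\Big\{\frac1{\sqrt\rho},\ \frac{3\sqrt3}{8\sqrt\rho}+\frac9{4\rho}\Big\}+\varepsilon .$$

*This holds even if the digraph of positive substitution rates is acyclic and $\sum_i\alpha_{ji}\le1$ for all $j$.*

*Proof:* See the Supplement. □

**Remark 2** For $\rho>9$, Theorem 4 excludes the ratio $1/3$ in Corollary 3 of Zhang et al. (2021), unless P = NP. The double greedy guarantee requires $\Pi(\underline{\mathbf Q})+\Pi(\overline{\mathbf Q})\ge0$ at the two extreme corners of the search box, and this can fail. Take two products with demand 1, $\alpha_{12}=\alpha_{21}=1$, $\bar P_i=1$ and $\bar S_i=10$. Their box is $[0,2]^2$, and the sum equals $-16$.

## 6. Concluding Remarks

For scenario-based demand with ratio $\rho$, the worst-case nonanticipativity gap has order $\sqrt\rho$. Unless P = NP, the best polynomial-time approximation ratio lies between $1/(2\sqrt\rho)$ and $(3\sqrt3/8+o(1))/\sqrt\rho$ as $\rho\to\infty$, where $3\sqrt3/8<0.65$. We have not determined the exact constant, nor improved the ratio $0.87446/\rho$ for $\rho$ near 1. Our hard instances use very small critical ratios $\bar P_i/\bar S_i$. It would be useful to know the best ratio when these are bounded away from zero.

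---

# Supplement

## A. Proofs

### A.1 Proof of Lemma 1

(i) These properties follow directly from the definitions.

(ii) Construct $\zeta\in\Lambda_i$ by assigning as much weight as possible to the scenarios in decreasing order of $X$. This single $\zeta$ maximizes $\mathbb E[\zeta X]$ and every $\mathbb E[\zeta B_t]$.

(iii) We have

$$h_i(q,X)=\min_{0\le\zeta\le\bar S_i}\big\{\mathbb E[\zeta X]+q(\bar P_i-\mathbb E\zeta)\big\},$$

so the identity is linear programming duality. The function $h_i(\cdot,X)$ is concave and piecewise linear, with breakpoints among the values of $X$. Its first slope is $\bar P_i\ge0$ and its last is $\bar P_i-\bar S_i\le0$. Hence a value of $X$ is a maximizer.

(iv) Let $Q_i$ be the maximizer given by (iii) for $\min\{C_i,X_i(\mathbf C)\}$. Then $\mathbf 0\le\mathbf Q\le\mathbf C$, so $X_i(\mathbf Q)\ge X_i(\mathbf C)$. The claim follows because $h_i$ is nondecreasing in its second argument. □

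### A.2 Proof of Proposition 1

Reducing an order above $M_i$ to $M_i$ changes no effective demand and does not reduce the profit. So there is an optimal $\mathbf Q^*\le\mathbf M$.

For each $i$, choose one interval $s$ containing $Q_i^*$. Set $x_{is}=1$, $w_{is}=f_{is}(Q_i^*)$ and $y_{isjt}=1-f_{jt}(Q_j^*)$, and set these variables to zero for the other intervals. Then $q_{is}=Q_i^*$ and $z_{jt}=f_{jt}(Q_j^*)$. This solution is feasible, and by (3) its value is $v^*$.

Next let $Q_i^0\in[0,M_i]$ maximize $h_i(\cdot,X_i(\mathbf 0))$, and choose an interval $s$ containing it. Set $x_{is}=y_{isjt}=1/2$ and $w_{is}=f_{is}(Q_i^0)/2$, with zeros for the other intervals. Every $z_{jt}$ is at most $1/2$, so the solution is feasible. Its value is $\sum_ih_i(Q_i^0/2,X_i(\mathbf 0)/2)=U/2$. □

### A.3 Proof of Theorem 1

Write $\Phi(\mathbf C)=\sum_i\phi_i(\min\{C_i,X_i(\mathbf C)\})$ and $v=v^{LP}$. We separate the proof into three steps.

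(1) *First choice of caps.* If $\xi_i=1$, then

$$\min\{C_i,X_i(\mathbf C)\}=\tilde D_i+\sum_j\alpha_{ji}(1-\xi_j)\tilde D_j .$$

Superadditivity gives $\Phi(\mathbf C)\ge F_1$. Since $\alpha_{ii}=0$, we have $\mathbb EF_1=L/4$.

(2) *Second choice of caps.* Suppose $\sigma_i=s\ne0$. Put $a_{jt}=y_{isjt}/x_{is}\in[0,1]$ and

$$\bar X=\tilde D_i+\sum_{j,t}\alpha_{ji}a_{jt}B_{jt},\qquad R=\sum_{j,t}\alpha_{ji}a_{jt}f_{jt}(C_j)B_{jt}\ge0 .$$

By (3) and the inequality $1-f\ge a(1-f)$ for $a,f\in[0,1]$, we have $X_i(\mathbf C)\ge\bar X-R$. Hence $\min\{C_i,X_i(\mathbf C)\}\ge\min\{C_i,\bar X\}-R$. Lemma 1(i) and (iii) now give

$$\phi_i(\min\{C_i,X_i(\mathbf C)\})\ge h_i(C_i,\bar X)-\sum_{j,t}\alpha_{ji}a_{jt}f_{jt}(C_j)\psi_i(B_{jt}),$$

where we used $h_i(C_i,\min\{C_i,\bar X\})=h_i(C_i,\bar X)$. By homogeneity, $h_i(C_i,\bar X)=v_{is}/x_{is}$. Products in state 0 contribute zero. Therefore $\Phi(\mathbf C)\ge F_2$.

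The states are independent, $\mathbb Ef_{jt}(C_j)=\theta z_{jt}$, and $v_{is}=0$ whenever $x_{is}=0$. Thus

$$
\begin{aligned}
\mathbb EF_2&=\theta v-\theta^2\sum_{i,j,t}\alpha_{ji}\Big(\sum_sy_{isjt}\Big)z_{jt}\,\psi_i(B_{jt})\\
&\ge\theta v-\theta^2\sum_{i,j,t}\alpha_{ji}(1-z_{jt})z_{jt}\,\psi_i(B_{jt})\ \ge\ \theta v-\theta^2H/4 .
\end{aligned}
$$

The last step uses $z(1-z)\le1/4$ and Lemma 1(ii).

(3) *Combination.* Each of $F_1,F_2$ is a sum of polynomially many terms, and each term depends on the choices of at most two products. So the conditional expectations can be computed in polynomial time. By Lemma 1(iv),

$$\Pi(\hat{\mathbf Q})\ge\max\{L/4,\ \theta v-\theta^2H/4\}.$$

If $2v\ge H$, the second entry is at least $v/2$. Otherwise it equals $v^2/H$, and

$$\Pi(\hat{\mathbf Q})\ge\sqrt{\frac L4\cdot\frac{v^2}H}\ge\frac v{2\sqrt r}.$$

Proposition 1 and the inequality $r\le\rho$ complete the proof. □

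### A.4 Proof of Theorem 2

In (6), choose $\zeta_i\in\Lambda_i$ attaining $\phi_i(X_i(\mathbf 0))$. The entries of $\mathbf Y$ lie in $[-1,1]$, so $\Theta_{ij}\le1$. Since $\zeta_i\ge0$, we obtain $v_R^{LD}\le\sum_i\mathbb E[\zeta_iX_i(\mathbf 0)]=U$. Proposition 1 and Theorem 1 give $U\le2v^{LP}\le4\sqrt r\,v^*$. The remaining statements follow from $r\le\rho$ and (1). □

### A.5 A Family of Hard Instances

Theorems 3 and 4 use the same construction. Each product receives substitute demand from a sample of earlier products. For each admissible pattern of stocking that sample, one scenario concentrates the demand on the stocked products, where it does not overflow.

Symbols introduced from here on are local to Sections A.5–A.7. Fix $\eta\le1/10$ with $1/\eta$ a positive integer, and put $d=\eta^{-2}$.

**Layers.** The layers are the integers $0,\dots,2^d-1$, written as $d$-bit strings with the most significant bit first. Let $|b|$ be the number of ones in $b$. Define

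$$\gamma_b=\frac{2|b|}{d\,2^d},\qquad \omega_{ba}=\frac{2^{l-d}}{|b|}\quad\text{if $a<b$ first differ in position $l$.}$$

Then $\sum_b\gamma_b=1$, and $\sum_{a<b}\omega_{ba}=1$ for $b\ge1$.

**Lemma 2** *Let $g:[0,1]\to[0,\rho]$ be convex and continuous, and let $G=\max_\tau\tau g(\tau)$. For all numbers $p_b\in[0,1]$,*

$$\sum_{b\ge1}\gamma_b\,p_b\,g\Big(\sum_{a<b}\omega_{ba}p_a\Big)\le G+\rho\eta .$$

*Proof:* Let $p(\sigma)$ be the average of $p_b$ over the strings with prefix $\sigma$. The argument of $g$ is the average of $p(b_1\cdots b_{l-1}0)$ over the positions $l$ with $b_l=1$. By convexity, the left side is at most

$$\frac1d\sum_{l=1}^d\mathbb E_{\sigma\in\{0,1\}^{l-1}}\big[p(\sigma1)\,g(p(\sigma0))\big]\le G+\frac\rho d\sum_{l=1}^d\mathbb E_\sigma|p(\sigma1)-p(\sigma0)| .$$

For uniform $b$, the sequence $p(b_1\cdots b_l)$ is a martingale in $[0,1]$ with increments $\pm\frac12(p(\sigma1)-p(\sigma0))$. Its final variance is at most $1/4$, so $\sum_l\mathbb E_\sigma(p(\sigma1)-p(\sigma0))^2\le1$. By Cauchy–Schwarz, the last term in the display is at most $\rho/\sqrt d=\rho\eta$. □

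**Samples.** A *block system* is a finite set $\Omega$ with nonempty subsets $(W_u)_{u\in A}$ of equal size, such that all elements lie in equally many subsets. Fix one, and number the elements of $\Omega$.

Put $\nu_0=1$, $\nu_b=2\nu_{b-1}+d$, $\nu=\nu_{2^d-1}+4$ and $K=\nu\eta^{-4}$. Let $\mathbb F$ be the smallest prime field with more than $\max\{K,|\Omega|,2^d,d|A|\eta^{-2}\}$ elements. Define

$$V_b=\{b\}\times\Omega\times[K]\times\mathbb F^{\nu_b},\qquad V=\bigcup_bV_b .$$

Consider $i=(b,z,y,\mathbf c)$ with $b\ge1$. The last $d$ coordinates of $\mathbf c$, read as integers and reduced modulo $|A|$, define $\mathbf u(i)=(u_1(i),\dots,u_d(i))\in A^d$. For uniform $i\in V_b$, this tuple is within total variation distance $d|A|/|\mathbb F|\le\eta^2$ of uniform.

For $a<b$, let $\mathbf c',\mathbf c''$ be the first two groups of $\nu_a$ coordinates of $\mathbf c$. They are disjoint from the last $d$ coordinates. Let $R_{ia}$ be the polynomial whose successive coefficients are $b,z,y$ and the remaining coordinates of $\mathbf c$. Define

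$$\Gamma_{ia}(y')=\mathbf c'+y'\mathbf c''+(y')^2R_{ia}(y')\,(1,\dots,1)\in\mathbb F^{\nu_a}.$$

This polynomial has degree at most $\nu$, and for fixed $a$ it determines $i$.

Let $\mu_i$ be the distribution of $(a,z',y',\Gamma_{ia}(y'))\in V$ under the following experiment. Draw $a$ with probability $\omega_{ba}$, draw $s\in[d]$ and $y'\in[K]$ uniformly, all independently, and then draw $z'$ uniformly from $W_{u_s(i)}$. The support $I_i$ of $\mu_i$ has at most $2^ddK|W_u|$ elements, all in layers below $b$.

For $S\subseteq V$, let $\bar p_a$ be the density of $S$ in $V_a$. Let $p_a(z)$ be its density among the elements of $V_a$ with second coordinate $z$. Put

$$p^b(z)=\sum_{a<b}\omega_{ba}p_a(z),\qquad \hat p_i^S(z)=\sum_{a<b}\omega_{ba}\frac1K\sum_{y'\in[K]}1_S\big(a,z,y',\Gamma_{ia}(y')\big).$$

**Lemma 3**

(i) *For distinct $i,i'\in V\setminus V_0$ and any $j\in V$, we have $\mu_i(I_{i'})\le\eta$ and $\mu_i(j)\le\eta$.*

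(ii) *For every $S\subseteq V$, $z\in\Omega$ and $b\ge1$, a uniform $i\in V_b$ satisfies*

$$\mathbb E\big[\,|\hat p_i^S(z)-p^b(z)|\ \big|\ \mathbf u(i)\big]\le\eta^2,\qquad \mathbb E\Big|\mu_i(S)-\sum_{a<b}\omega_{ba}\bar p_a\Big|\le\eta .$$

*Proof:* (i) A sampled point can lie in $I_{i'}$ only if $i'$ lies above layer $a$ and $\Gamma_{ia}(y')=\Gamma_{i'a}(y')$. For each $a$, this holds for at most $\nu\le\eta K$ values of $y'$. Also $\mu_i(j)\le1/K$.

(ii) Fix $a$, and condition on all of $i$ except $\mathbf c',\mathbf c''$. The values $\Gamma_{ia}(y')$, $y'\in[K]$, are then uniform and pairwise independent. So the average over $y'$ in $\hat p_i^S(z)$ has mean $p_a(z)$ and variance at most $1/(4K)$. This proves the first inequality.

The number $\mu_i(S)$ is the average over $s$ of the mean of $\hat p_i^S$ on $W_{u_s(i)}$. Replacing $\hat p_i^S$ by $p^b$ costs at most $\eta^2$ in expectation, and so does making $\mathbf u(i)$ uniform. What remains is an average of $d$ independent variables in $[0,1]$ with mean $\sum_a\omega_{ba}\bar p_a$. The total error is at most $2\eta^2+\eta/2\le\eta$. □

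**Demand rules.** A rule consists of $\kappa\in[0,1]$ and functions $e_0,e_1,e_2:[0,1]\to[1,\rho]$ with $e_0\le e_1$. Write

$$g(\tau)=(1-\tau)e_0(\tau)+\kappa e_2(\tau),\qquad \bar e(\tau)=(1-\tau)e_0(\tau)+\tau e_1(\tau),\qquad G=\max_\tau\tau g(\tau).$$

We use two rules, each with two associated constants $x$ and $\lambda$.

*Rule A.* Let $\rho=t^2$ with $t\ge1$ rational. Set $\kappa=0$, $e_2=1$, $x=1/2$ and $\lambda=t/2$. Define $e_0,e_1$ by

$$g(\tau)=\max\{1-\tau,\ t-\rho\tau\},\qquad \bar e(\tau)=t,$$

with $e_0=e_1=t$ at $\tau\in\{0,1\}$. Since $1-\tau\le g(\tau)\le t(1-\tau)$ and $g(\tau)\ge t-\rho\tau$, we have $1\le e_0\le t\le e_1\le\rho$. Here $G=1/4$.

*Rule B.* Let $\rho=3\lambda^2$ with $\lambda\ge1$ rational. Set $x=2/3$, $\kappa=\lambda/\rho$, $e_0=1$, $e_1=\rho$ and $\kappa e_2(\tau)=\max\{\kappa,\lambda-\lambda^2\tau\}$. Then

$$g(\tau)=\max\{1+\kappa-\tau,\ 1+\lambda-(1+\lambda^2)\tau\},$$

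$$G\le\frac14\max\Big\{(1+\kappa)^2,\frac{(1+\lambda)^2}{1+\lambda^2}\Big\}\le\frac14\Big(1+\frac2\lambda\Big).$$

Under both rules, $g$ is convex, $\rho$-Lipschitz and $[0,\rho]$-valued, and

$$(1-x)\bar e(\tau)+\kappa e_2(\tau)\ge\lambda,\qquad(1-x)\rho\ge\lambda. \tag{7}$$

**The instance.** Let $\mathcal F$ be a family of pairs $(i,T)$ with $i\in V\setminus V_0$ and $T\subseteq I_i$, containing every pair $(i,\emptyset)$. The products are the elements of $V$ and one further product $o$, so $n=|V|+1$. Put $\ell_o=1$, and $\ell_i=(\eta/n)^b$ for $i\in V_b$.

There is one scenario for each $(i,T)\in\mathcal F$. For $i\in V_b$, its probability $\bar m_b$ is proportional to $(\eta/|\mathcal F|)^b$. With $\tau=\mu_i(T)$, its demands are given by

$$\frac{D_j}{\ell_j}=\begin{cases}e_1(\tau),&j\in T,\\ e_0(\tau),&j\in I_i\setminus T,\\ e_2(\tau),&j=o,\\ \rho,&\text{otherwise.}\end{cases}$$

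For $i\in V_b$ with $b\ge1$, and for $j\in V$, set

$$\alpha_{ji}=\frac{\mu_i(j)\ell_i}{\eta\ell_j},\qquad\alpha_{oi}=\frac{\kappa\ell_i}\eta,\qquad\bar P_i=\frac{\eta\gamma_b}{|V_b|\ell_i},\qquad\bar S_i=\frac{\bar P_i}{\bar m_b}.$$

All other rates are zero. The products in $V_0\cup\{o\}$ have $\bar P_i=0$ and $\bar S_i=1$.

Assumption 2 holds, substitution is acyclic, and every rate is at most $1/n$. Also $\sum_i\bar P_i\ell_i/\eta=1$.

For $S\subseteq V$ and $i\in V\setminus V_0$, define the random variable

$$J_i(S)=\kappa\tilde D_o+\sum_{j\in V\setminus S}\mu_i(j)\tilde D_j/\ell_j\ \le\ 2\rho .$$

If no product outside $S$ is ordered, then $X_i(\mathbf Q)\ge\ell_iJ_i(S)/\eta$.

**Lemma 4** *Suppose that for every $S\subseteq V$ and $b\ge1$, at most a fraction $\delta$ of the products $i\in V_b$ have $(i,S\cap I_i)\notin\mathcal F$. Then $v^*\le G+3\rho\eta+2\rho\delta$.*

*Proof:* Given $\mathbf Q$, let $S=\{i\in V:Q_i\ge\rho\ell_i\}$. Products in $S$ have no unmet demand. Products with zero margin earn at most zero, and a product $i\in V\setminus S$ earns at most $\rho\bar P_i\ell_i$.

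For $i\in S\cap V_b$ with $b\ge1$, we have $X_i(\mathbf Q)\le\rho\ell_i+\ell_iJ_i(S)/\eta$. Since $\bar S_i\bar m_b=\bar P_i$, its profit is at most $\bar P_i$ times the value of $X_i(\mathbf Q)$ in any one scenario $(i,T)$. Use $T=S\cap I_i$ if this pair lies in $\mathcal F$, in which case $J_i(S)=g(\mu_i(S))$. Otherwise use $T=\emptyset$ and $J_i(S)\le2\rho$. Summing over the products gives

$$\Pi(\mathbf Q)\le\rho\eta+2\rho\delta+\sum_{b\ge1}\gamma_b\,\mathbb E_{i\in V_b}\big[1_S(i)\,g(\mu_i(S))\big].$$

By Lemma 3(ii) and the Lipschitz bound, the last sum is at most $\rho\eta+\sum_{b\ge1}\gamma_b\bar p_b\,g(\sum_a\omega_{ba}\bar p_a)$. Lemma 2 completes the proof. □

### A.6 Proof of Theorem 3

Theorems 1 and 2 give the upper bounds. For the lower bounds we may assume that $t=\sqrt\rho$ is rational, by approximating $\sqrt\rho$ from below.

Let $\Omega$ and $A$ be singletons, use Rule A, and let $\mathcal F$ contain all pairs. Lemma 4 gives $0<v^*\le1/4+3\rho\eta$.

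(1) *The linear program.* In each scenario $(i,T)$ we have $J_i(\emptyset)=t$. In every other scenario, Lemma 3(i) gives $J_i(\emptyset)\ge(1-\eta)\rho$. Hence $U\ge(1-\eta)t$, and Proposition 1 gives $v^{LP}\ge(1-\eta)t/2$.

(2) *The dual.* In scenario $(i',T)$, draw a random set $S\subseteq V$ as follows. Include $i'$, exclude $I_{i'}$, and include each other element independently with probability $1/2$. Let $\bar J_i$ be the average of $1_S(i)J_i(S)$ over this draw. It is a nonnegative function of the scenario.

Fix $i\in V_b$ with $b\ge1$. There are three kinds of scenario.

- If $i'=i$, then $\bar J_i=t$.
- If $i'\ne i$ lies in a layer at most $b$, then $i\notin I_{i'}$. By Lemma 3(i), the products outside $I_{i'}\cup\{i'\}$ have $\mu_i$-mass at least $1-2\eta$. Each has relative demand $\rho$, so $\bar J_i\ge(1-2\eta)\rho/4$.
- The remaining scenarios have total probability at most $\eta\bar m_b$.

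Put $\chi=(1-2\eta)\min\{t,\rho/4\}$. For any margins $\boldsymbol\zeta$ allowed in (5), it follows that

$$\mathbb E[(\zeta_i)_+\bar J_i]\ge\chi\,(\bar P_i-\eta\bar m_b\bar S_i)=(1-\eta)\chi\bar P_i .$$

In the inner problem of (5), order $Q_i=\ell_iJ_i(S)/\eta$ for the products $i\in S\setminus V_0$ with $\zeta_i>0$, and order nothing else. All ordered units are sold. Averaging over $S$ and over the scenarios shows that the objective of (5) is at least

$$\sum_{i\in V\setminus V_0}\frac{\ell_i}\eta\,\mathbb E[(\zeta_i)_+\bar J_i]\ge(1-\eta)\chi .$$

Therefore $v_R^{LD}\ge v^{LD}\ge(1-\eta)\chi$. Letting $\eta\to0$ proves all three statements. □

### A.7 Proof of Theorem 4

We reduce from the following problem.

**(Label Cover)** The input is a biregular bipartite graph with sides $A,A'$, and a map $\pi_{uv}:[R]\to[R]$ for each edge $uv$ with $u\in A$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$.

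For every $\epsilon>0$, there are constant $R$ and constant degrees for which it is NP-hard to distinguish two cases. In the YES case, some labeling satisfies every edge. In the NO case, no labeling satisfies more than a fraction $\epsilon$ of the edges. This follows from Arora et al. (1998) and Raz (1998), applied to the regular instances of Feige (1998). We take $\epsilon=\eta^4$.

Fix Rule A or Rule B, and take $\eta<\lambda/\rho$. Let $\Omega=A'\times[6]^R$, and let $W_u$ consist of the pairs $(v,\mathbf w)$ with $v$ adjacent to $u$. This is a block system. Define

$$\chi_l(\mathbf w)=1_{\{w_l\le6x\}}-x,\qquad l\in[R].$$

Under the uniform measure on $[6]^R$, these functions have mean zero, are orthogonal, and have norm at most one. For $p:\Omega\to[0,1]$, put

$$\operatorname{cor}_u(p)=\max_{l\in[R]}\Big|\mathbb E_{(v,\mathbf w)\in W_u}\big[p(v,\mathbf w)\,\chi_{\pi_{uv}(l)}(\mathbf w)\big]\Big| .$$

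Let $\mathcal F$ consist of the pairs $(i,T)$ with $T\subseteq I_i$ and

$$\frac1d\sum_{s\in[d]}\operatorname{cor}_{u_s(i)}(\hat p_i^T)\le\eta. \tag{8}$$

Every pair $(i,\emptyset)$ qualifies. For fixed $\rho$ and $\eta$, the size of $V$ is polynomial and the size of each $I_i$ is bounded by a constant. Hence the instance of Section A.5 can be built in polynomial time.

**Claim 1** *In the YES case, $v^*\ge x(\lambda-\rho\eta)$.*

*Proof:* Let $l(\cdot)$ be a labeling that satisfies every edge. Let $S$ consist of the elements of $V$ whose second coordinate $(v,\mathbf w)$ has $w_{l(v)}\le6x$. Then $S$ has density $x$ in every layer, and $\mu_i(S)=x$ for all $i\in V\setminus V_0$.

On the products with second coordinate $(v,\mathbf w)\in W_u$, we have $1_S-x=\chi_{\pi_{uv}(l(u))}(\mathbf w)$. So (8) gives $|\mu_i(T\cap S)-x\mu_i(T)|\le\eta$ for $(i,T)\in\mathcal F$. In scenario $(i,T)$, with all rule functions evaluated at $\mu_i(T)$,

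$$J_i(S)=\kappa e_2+(1-x)e_0+(e_1-e_0)\mu_i(T\setminus S)\ge\kappa e_2+(1-x)\bar e-\rho\eta\ge\lambda-\rho\eta,$$

by (7). In a scenario $(i',T)$ with $i'\ne i$, Lemma 3(i) and (7) give

$$J_i(S)\ge\rho(1-x-\eta)\ge\lambda-\rho\eta .$$

Order $\ell_i(\lambda-\rho\eta)/\eta$ units of each $i\in S\setminus V_0$, and nothing else. Every unit is sold, and the profit is $x(\lambda-\rho\eta)$. ◇

**Claim 2** *In the NO case, $v^*\le G+9\rho\eta$.*

*Proof:* Take any $p:\Omega\to[0,1]$, and put $a_{vl}=\mathbb E_{\mathbf w}[p(v,\mathbf w)\chi_l(\mathbf w)]$. Bessel's inequality gives $\sum_la_{vl}^2\le1$.

Label each $v\in A'$ at random, giving label $l$ probability at least $a_{vl}^2$. Label each $u\in A$ with a maximizer in $\operatorname{cor}_u(p)$. By Cauchy–Schwarz, the expected fraction of satisfied edges is at least $\mathbb E_u[\operatorname{cor}_u(p)^2]$. This fraction is at most $\eta^4$, so

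$$\mathbb E_u\operatorname{cor}_u(p)\le\eta^2. \tag{9}$$

Now fix $S\subseteq V$ and $b\ge1$. Let $i$ be uniform in $V_b$, and let $T=S\cap I_i$. The functions $\hat p_i^T$ and $\hat p_i^S$ agree on the blocks $W_{u_s(i)}$. Moreover,

$$|\operatorname{cor}_u(p)-\operatorname{cor}_u(p')|\le\mathbb E_{z\in W_u}|p(z)-p'(z)| .$$

By Lemma 3(ii), replacing $\hat p_i^S$ by $p^b$ changes the expected left side of (8) by at most $\eta^2$. Making $\mathbf u(i)$ uniform changes it by at most another $\eta^2$. By (9), the original expectation is therefore at most $3\eta^2$.

Markov's inequality shows that (8) fails for at most a fraction $3\eta$ of $V_b$. Apply Lemma 4 with $\delta=3\eta$. ◇

As $\eta\to0$, the ratio of the bound in Claim 2 to the bound in Claim 1 tends to $G/(x\lambda)$. Under Rule A this equals $1/\sqrt\rho$. Under Rule B it is at most

$$\frac3{8\lambda}+\frac3{4\lambda^2}=\frac{3\sqrt3}{8\sqrt\rho}+\frac9{4\rho}.$$

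For $\rho<3$ the first entry of the minimum in Theorem 4 is the smaller, so Rule B is needed only for $\rho\ge3$. For general $\rho$, approximate $t$ or $\lambda$ from below by a rational number that is at least one. This preserves Assumption 2. With a close enough approximation and a small enough $\eta$, an algorithm with the ratio stated in Theorem 4 would distinguish the YES case from the NO case. □
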